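\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The lower tail of the dispersion of\\ uniformly distributed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $\eps$, a well chosen set of $O(\log d)$ points meets all axis parallel boxes of volume larger than $\eps$ in $[0,1]^d$, whereas $n=o(d)$ independent uniform points almost never do. We determine the exponential rate of this rare event. If $\eps\le 1/4$ is fixed and $n=o(d)$ grows faster than every power of $\log d$, its probability is $\exp(-(2/\eps-\kappa+o(1))\,d)$, where $\kappa\in[2,2.35)$ is an absolute constant. This gives the optimal confidence in the dimension-dependent lower bound of Hinrichs, Krieg, Kunsch and Rudolf. If $n$ is at most a fixed power of $\log d$ and $\eps$ is small enough, the probability decays faster than exponentially.
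\end{abstract}

\section{Introduction and main result}

By a box we mean a product of subintervals of $[0,1]$. The dispersion of $x_1,\dots,x_n\in[0,1]^d$ is
\[
 \disp(x_1,\dots,x_n):=\sup\{\vol(B)\mid B\text{ is a box containing no }x_i\}.
\]
Let $X_1,X_2,\dots$ be independent and uniformly distributed in $[0,1]^d$. The subject of this note is
\[
 p(\eps,n,d):=\P\bigl(\disp(X_1,\dots,X_n)\le\eps\bigr),
\]
the proportion of all $n$-point configurations whose dispersion is at most $\eps$.

For fixed $\eps<1/4$ such configurations exist once $n\ge C_\eps\log d$, see \cite{So18,UV18}, and the order $\log d$ is optimal \cite{AHR17}. For the joint dependence on $\eps$ and $d$ we refer to \cite{AL24,We26}. Random points are much less efficient. Hinrichs, Krieg, Kunsch and Rudolf \cite{HKKR20} proved that
\begin{equation}\label{eq:hkkr}
 \E\,\disp(X_1,\dots,X_n)\ge \frac{d}{2en}\qquad\text{for } n>d.
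\end{equation}
Thus, for $n$ between $\log d$ and $d$, good configurations exist but are exceptional. We ask how exceptional they are, or equivalently, with how much confidence a bound like \eqref{eq:hkkr} can hold.

Table~\ref{tab} lists the closest earlier results. An estimate $p\le\exp(-cd/\eps)$ for small $\eps$ and $n\le cd/\eps$ can also be extracted from the proof of \eqref{eq:hkkr}, and Doerr \cite{Do14} proved a lower bound with exponentially small failure probability for the star discrepancy. We are not aware of an earlier matching lower bound for $p$, or of a result on the constant in the exponent.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Statement & Range\\
\midrule
\cite{HKKR20} & expected dispersion larger than $\eps$ & $d<n<d/(2e\eps)$\\
\cite[Prop.~4.1]{We26} & $p\le 4n\eps/d$, also for dependent points & $\eps\le1/2$\\
\cite[Thm.~1.1]{LL22} & $p$ close to one (for $d\ge2$, $\eps\le1/2$)
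 & $n\ge\frac{12e}{\eps}\bigl(4d\log\log\frac8\eps+\log\frac1\eps\bigr)$\\
\bottomrule
\end{tabular}
\caption{Known results on the dispersion of uniform random points.}\label{tab}
\end{table}

The answer involves an absolute constant that measures the influence of boundedly many points,
\begin{equation}\label{eq:kappa}
 \kappa:=\sup_{m\in\N}\kappa_m,\qquad
 \kappa_m:=\lim_{d\to\infty}\frac1d\log\E\exp\Bigl(\frac{2d}{\disp(X_1,\dots,X_m)}\Bigr).
\end{equation}

\begin{thm}\label{thm:main}
We have $2\le\kappa<2.35$. Let $n=n(d)$ satisfy
\begin{equation}\label{eq:range}
 \frac nd\to0\qquad\text{and}\qquad\frac{\log n}{\log\log d}\to\infty .
\end{equation}
Then, for every fixed $\eps\in(0,1/4]$,
\[
 \lim_{d\to\infty}\frac1d\log p(\eps,n,d)=\kappa-\frac2\eps .
\]
For fixed $\eps\in(1/4,1)$, the lower and upper limits lie in $[2-2/\eps,\ \kappa-2/\eps]$. In both cases the upper bound requires only $n/d\to0$.
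\end{thm}

In particular, for $\eps\le1/4$ a sample of $d^{0.01}$ points succeeds at the same exponential rate as a sample of $d/\log d$ points. We do not determine the value of $\kappa$. The leading term of the upper bound holds uniformly in $\eps$.

\begin{cor}\label{cor:main}
For every $\eta\in(0,1)$ there is $c>0$ such that
\[
 p(\eps,n,d)\le\exp\Bigl(-(2-\eta)\frac d\eps\Bigr)
 \qquad\text{whenever}\quad \eps\le c,\quad d\ge\frac1c,\quad n\le\frac{cd}{\eps}.
\]
This is false if $2$ is replaced by a larger number.
\end{cor}

The following heuristic explains the rate. A point stays at distance $w$ from the boundary with probability about $e^{-2dw}$. Cutting it off from a box of volume $v$ costs the fraction $w$ of the volume, but this is necessary only with probability $v$. Hence $1/v$ grows by $w$ on average, and raising it from $1$ to $1/\eps$ should have probability $\exp(-2d(1/\eps-1))$. However, one cut may remove many points at once, and the rare event may bias the points that lie in a given box. For the upper bound we control this bias by entropy inequalities and combine cuts by means of hypergraph matchings. For the lower bound we construct configurations that consist of layers of rapidly increasing size.

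Section~\ref{sec:proof} contains the proofs. In Section~\ref{sec:notes} we show that the rate is exactly $2-2/\eps$ for all $\eps\in(0,1)$ if a slowly growing number of points is tolerated in the box, and that the second condition in \eqref{eq:range} cannot be weakened.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write $[n]=\{1,\dots,n\}$ and $y(A)=\sum_{i\in A}y_i$. The points are the rows of the matrix $(X_{ij})$. Its submatrix with rows $S$ and columns $J$ is $X_{S,J}$, and $\disp(X_{S,J})$ is the dispersion of these rows in $[0,1]^J$. A box in $[0,1]^J$ is identified with the box in $[0,1]^d$ whose other sides are $[0,1]$. A \emph{slab of depth $t$} is a set $\{x_j\le t\}$ or $\{x_j\ge1-t\}$. Removing slabs from a box leaves a box, and the volume drops by at most the sum of the depths.

We shall use the observation from \cite{AHR17} that
\begin{equation}\label{eq:quarter}
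 \disp(X_{S,J})\ge1/4\qquad\text{if } |J|>2^{|S|}.
\end{equation}
Indeed, two columns $j,j'$ then have the same set $\{i\in S\mid X_{ij}<1/2\}$, so the box $\{x_j<1/2\le x_{j'}\}$ is empty.

\subsection{The constant $\kappa$}

For additive $\tau$ the next estimate is part of the ballot theorem of Tak\'acs \cite{Ta67}. The classical rotation argument also covers subadditive functions.

\begin{lem}\label{lem:ballot}
Let $S$ be finite and let $\tau\colon2^S\to[0,\infty)$ be increasing and subadditive with $\tau(\emptyset)=0$. If $U_i$, $i\in S$, are independent and uniform on $[0,b]$, then
\[
 \P\bigl(\tau(\{i\mid U_i\le t\})\le t\text{ for all }t\in[0,b]\bigr)\le(1-\tau(S)/b)_+ .
\]
\end{lem}

\begin{proof}
Assume $S\ne\emptyset$ and place the $U_i$ on a circle of length $b$. Let $F$ be the set of all $x$ with $\tau(\{i\mid U_i\in(x,x+t]\})\le t$ for all $t\in(0,b]$. By rotation invariance, the probability equals $\E\vol(F)/b$.

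Suppose that $F\neq\emptyset$. The points divide the circle into arcs $[U_i,U_{i'})$. Let $a_1,a_2,\dots$ be the left endpoints, in cyclic order, of the arcs that meet $F$, and pick $x_l\in F$ in the arc starting at $a_l$. The arcs $(x_l,a_{l+1}]$ contain all points, so $\tau(S)\le b-\sum_l(x_l-a_l)$. Letting $x_l$ tend to the supremum of $F$ in its arc gives $\tau(S)\le b-\vol(F)$.
\end{proof}

\begin{lem}\label{lem:kappa}
The limits in \eqref{eq:kappa} exist, and $2\le\kappa<2.35$.
\end{lem}

\begin{proof}
Fix $m$ and put $Z=1/\disp(X_{[m],[d]})\in[1,m+1]$. Deleting columns cannot decrease $Z$. Hence $\log\E e^{2dZ}$ is subadditive in $d$, so $\kappa_m$ exists and is at least $2$.

For $A\subseteq[m]$ let $\tau_J(A)=1-\disp(X_{A,J})$. This function is increasing, and it is subadditive because $\vol(B\cap B')\ge\vol(B)+\vol(B')-1$. Define $y_J\ge1$ by
\[
 y_J^{-2}=\max_{A\subseteq[m]}\,(1-\tau_J(A))(1-\tau_J(A^c)).
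\]
Let $r=m2^m$ and $d>2r$. At most $m$ sides of a box are needed to exclude $m$ points. So there are disjoint sets $J',J$ of $r$ columns each with $\tau_{J'}=\tau_{[d]}$ and $\tau_J=\tau_{[d]\setminus J'}$. Since $\tau_{J'}\le\tau_J$, products of a box in $[0,1]^{J'}$ and a box in $[0,1]^J$ show that $Z\le y_J^2$. Moreover, every column $j\notin J\cup J'$ satisfies
\begin{equation}\label{eq:twosided}
 \tau_J(\{i\mid X_{ij}\le t\})\le t\quad\text{and}\quad\tau_J(\{i\mid X_{ij}\ge1-t\})\le t
 \qquad\text{for } 0\le t\le\tfrac12 .
\end{equation}

Now fix $J,J'$ and condition on the columns in $J$. Given also $A=\{i\mid X_{ij}\le1/2\}$, Lemma~\ref{lem:ballot} bounds the probability of \eqref{eq:twosided} by
\[
 (1-2\tau_J(A))_+\,(1-2\tau_J(A^c))_+\le(2/y_J-1)_+^2,
\]
where we used $(2a-1)(2b-1)\le(2\sqrt{ab}-1)^2$. Summing over $J,J'$ yields
\[
 \E e^{2dZ}\le d^{2r}\max_{1\le y\le2}e^{2dy^2}(2/y-1)^{2(d-2r)}.
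\]
Thus $\kappa_m$ is at most the maximum of $2y^2+2\log(2/y-1)$ on $[1,2)$. The derivative of this function has the sign of $(y-1)(1+y-y^2)$. The maximum is therefore attained at $\varphi=(1+\sqrt5)/2$ and equals $2\varphi^2-6\log\varphi=2.348\ldots$
\end{proof}

\subsection{The upper bound}

We first treat two special kinds of blocks of rows. Then we split the point set into such blocks and add up their contributions.

\subsubsection{Estimates for one block}

Let deterministic penalties $\pi_i>0$ be given. We allow a box to contain the row $i$ at the price $\pi_i$, and define
\[
 \cost(S,J):=\min_{B}\Bigl(\log\frac1{\vol(B)}+\pi(\{i\in S\mid X_{i,J}\in B\})\Bigr),
 \qquad f(S,J):=e^{\cost(S,J)}-1 .
\]
Here $B$ runs over the boxes in $[0,1]^J$. The minimum is attained at one of the finitely many open boxes whose endpoints are $0$, $1$ or entries of $X_{S,J}$. We have $0\le\cost(S,J)\le\pi(S)$, and adding the row $i$ to $S$ changes the cost by at most $\pi_i$.

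If the total penalty is small, it suffices to cut off each point at its nearest face, as in \cite{HKKR20}.

\begin{lem}\label{lem:thin}
Let $\theta,\beta>0$ with $\theta e^\beta<2$. If $\pi(S)\le\beta$, then for all $g\in\N$,
\[
 \E\exp(\theta g\,f(S,[g]))\le(1-\theta e^\beta/2)^{-|S|}.
\]
\end{lem}

\begin{proof}
The distances $u_i$ of the points $X_{i,[g]}$ to the boundary are independent, and $\P(u_i>t)\le e^{-2gt}$. Removing one slab per point shows that $e^{-\cost(S,[g])}\ge1-u(S)$. Hence $f(S,[g])\le e^\beta u(S)$, which implies the claim.
\end{proof}

For a block of large total penalty we have to cut off several points at once. We use the theorem of Pippenger and Spencer \cite{PS89} in the following form, due to Kahn \cite{Ka96a}.

\begin{quote}
For all $r\in\N$ and $\eta>0$ there is $q\in\N$ with the following property for all large $\Delta$. If a hypergraph has edges of size at most $r$, every vertex lies in at most $\Delta$ edges, and every two vertices lie in at most $\Delta/q$ edges, then its edges can be partitioned into at most $(1+\eta)\Delta$ matchings.
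\end{quote}

Repeated edges are allowed, as one sees by adding a private vertex to each edge. The principle that fractional matchings with small codegrees can be rounded is also due to Kahn \cite{Ka96b}.

\begin{lem}\label{lem:fat}
Fix $C\ge1$. Let $N,g\to\infty$ with $N=o(g)$ and $g\le N\sqrt{\log N}$. Then, uniformly for $|S|\le CN$ and $\pi_i\le C/N$,
\[
 \E\exp(2g\,f(S,[g]))\le e^{o(g)}.
\]
\end{lem}

\begin{proof}
Fix $s\in(0,1)$ and $\eta>0$ with $\rho:=(1-s)^2+\eta<1$. Choose $T$, and then $r$, such that
\begin{equation}\label{eq:Tr}
 \frac{C}{T(1-s)^2}+\frac{CT}{r}\le\frac\eta2 ,
\end{equation}
and let $q$ be as in the theorem above. An \emph{edge} of column $j$ is a pair $(A,t)$ with $A\subseteq S$, $1\le|A|\le r$ and $t\le T/N$, where $t=\max_{i\in A}X_{ij}$ or $t=\max_{i\in A}(1-X_{ij})$. Its \emph{gain} is $\pi(A)-t$. A matching is a family of edges with disjoint sets $A$. If a matching has total gain $\Gamma$, removing its slabs shows that
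\begin{equation}\label{eq:gain}
 \cost(S,[g])\le\frac{\pi(S)-\Gamma}{1-2T/N}.
\end{equation}

\emph{Fractional matchings.} A fractional matching assigns nonnegative weights to edges, with total weight at most one at each row. Call a set $J$ of columns \emph{rich} if its edges carry a fractional matching of gain at least $\pi(S)-s-\eta$.

Suppose that $J$ is not rich. By linear programming duality there are $z_i\ge0$ with $z(S)<\pi(S)-s-\eta$ and $z(A)\ge\pi(A)-t$ for all edges of $J$. Every nonempty subset of an edge forms an edge of at most the same depth. So $y_i=(\pi_i-z_i)_+\in[0,C/N]$ satisfies $y(S)>s+\eta$ and
\begin{equation}\label{eq:dual}
 y(A)\le t\qquad\text{for all edges $(A,t)$ of $J$.}
\end{equation}
Round each $y_i$ down to a multiple of $\eta/(CN)$ and then scale $y$ down so that $y(S)=s$. This preserves \eqref{eq:dual} and leaves $e^{O(N)}$ possible vectors.

Fix such a vector and a column $j$, and put $Y(t)=y(\{i\in S\mid X_{ij}\le t\})$. The event that $Y(t)\le t$ for all $t$ is increasing in the entries of the column. Its mirror image, with $1-X_{ij}$ in place of $X_{ij}$, is decreasing. By Lemma~\ref{lem:ballot} and Harris' inequality, both occur with probability at most $(1-s)^2$.

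If the edges of column $j$ satisfy \eqref{eq:dual} but the first event fails, then either more than $r$ entries lie in $[0,T/N]$, or $Y(t)/t>1$ for some $t\ge T/N$. The process $Y(t)/t$ is a backward martingale with mean $s$, and its variance at $t=T/N$ is at most $C/T$. By the inequalities of Markov and Doob and by \eqref{eq:Tr}, the two alternatives have total probability at most $\eta/2$. The same applies to the mirror image. Hence a column satisfies \eqref{eq:dual} with probability at most $\rho$, and
\[
 \P(J\text{ is not rich})\le e^{O(N)}\rho^{|J|}.
\]
Fix $Q>q$ and take $Q$ disjoint sets of $\lfloor g/Q\rfloor$ columns. At least $q$ of them are rich, except with probability $e^{o(g)}\rho^{(1-q/Q)g}$.

\emph{Codegrees.} Say that column $j$ is \emph{near} row $i$ if $\min\{X_{ij},1-X_{ij}\}\le T/N$. Go through the rows in order. Discard a row if it has more than $N^{1/4}$ near columns, or if it shares two near columns with an earlier row that was kept. Given the earlier rows, this has probability at most
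\[
 \frac{2Tg}{N^{5/4}}+CN\cdot N^{1/2}\Bigl(\frac{2T}N\Bigr)^2\le N^{-1/5}
\]
for large $N$. So more than $\eta N/C$ rows are discarded with probability at most $2^{CN}N^{-\eta N/(5C)}$, which is $o(\rho^g)$.

\emph{Rounding.} Assume that neither exceptional event occurs. Average the fractional matchings of $q$ rich sets and delete the discarded rows from all edges. Also drop all edges whose gain is not positive. We obtain a fractional matching $(x_e)$ of gain at least $\pi(S)-s-2\eta$. Two kept rows occur together in the edges of at most one column, so these edges have total weight at most $1/q$.

Take $\lfloor\Delta x_e\rfloor$ copies of each edge $e$, apply the theorem above, select the best matching and let $\Delta\to\infty$. Since $\pi(S)\le C^2$, we find a matching of gain at least $\pi(S)-s-(2+C^2)\eta$. Using \eqref{eq:gain} and letting $Q\to\infty$, we get
\[
 \limsup\frac1g\log\P\bigl(\cost(S,[g])>s+(3+C^2)\eta\bigr)\le\log\rho .
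\]

Here $s\in(0,1)$ and small $\eta>0$ are arbitrary, and $-\log(1-s)\ge e^s-1$. Therefore $\P(f(S,[g])>x)\le e^{-2gx+o(g)}$ for each fixed $x\ge0$. As $f\le e^{C^2}$, the lemma follows by dividing the range of $f$ into short intervals.
\end{proof}

\subsubsection{Separation of scales}

The next lemma is deterministic. It is an argument of concentration-compactness type.

\begin{lem}\label{lem:blocks}
Fix $W,\gamma,\delta>0$. For $d$ in a sequence tending to infinity, let $n=o(d)$ and let $w\in(0,1]^n$ satisfy $w([n])\le W$. Along a subsequence there are a fixed $K$, partitions $[n]=D_0\cup\dots\cup D_K\cup D_*$ and integers $g_0,\dots,g_K\to\infty$ with the following properties, where $g_{<l}=g_0+\dots+g_{l-1}$.
\begin{enumerate}
\item[(i)] $|D_0|$ is constant, $w(D_*)\le\delta$, and $g_0+\dots+g_K=o(d)$.
\item[(ii)] For $l\ge1$ we have $|D_l|=o(g_l)$ and $g_{<l}\max_{i\in D_l}w_i\to0$.
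\item[(iii)] For $l\ge1$, either $w(D_l)\le\gamma$, or there is $N\to\infty$ with $|D_l|=O(N)$, $\max_{i\in D_l}w_i=O(1/N)$, $N=o(g_l)$ and $g_l\le N\sqrt{\log N}$.
\end{enumerate}
\end{lem}

\begin{proof}
Call $w_i$ the weight and $1/w_i$ the scale of row $i$. The rows of scale above $\sqrt{nd}$ have total weight at most $\sqrt{n/d}\to0$. We put them into $D_*$ and consider only the others.

Taking quantiles, we find at most $W/\gamma+2$ marks in $[1,\sqrt{nd}\,]$, including both endpoints, such that the rows with scale strictly between two consecutive marks have total weight at most $\gamma$. Along a subsequence, the number of marks is constant and the ratios of consecutive marks converge in $[1,\infty]$. From each class of marks with bounded ratios select one. This gives $1=N_0<N_1<\dots<N_L$ with $N_{a+1}/N_a\to\infty$.

For $R\in\N$ let $F(R)$ be the set of rows with scale in one of the windows $[N_a/R,N_aR]$. Along a diagonal subsequence, $w(F(R))$ converges for every $R$. The limit is increasing and bounded in $R$. Fix $R$ such that the limit is within $\delta/2$ of its supremum and all marks lie in the windows. If the integer $\omega=\omega(d)$ tends to infinity slowly enough, then $w(F(\omega^2)\setminus F(R))\le\delta/2+o(1)$ and
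\[
 \omega^4\le \min_a N_{a+1}/N_a,\qquad 2\omega\le\sqrt{\log N_1},\qquad \omega\sqrt{nd}=o(d).
\]
Add $F(\omega^2)\setminus F(R)$ to $D_*$. The blocks $D_l$, numbered by increasing scale, are of two kinds:
\begin{itemize}
\item the rows with scale in $[N_a/R,N_aR]$, for which $g_l=\lceil\omega N_a\rceil$;
\item the rows with scale in $(\omega^2N_a,\,N_{a+1}/\omega^2)$, for which $g_l=\lceil N_{a+1}/\omega\rceil$.
\end{itemize}
A block of the first kind has at most $WRN_a$ rows, and $g_{<l}=O(N_a/\omega)$. A block of the second kind has at most $WN_{a+1}/\omega^2$ rows and weight at most $\gamma$, and $g_{<l}=O(\omega N_a)$. This proves (ii) and (iii). Since $|D_0|\le WR$, a further subsequence gives (i).
\end{proof}

\subsubsection{Combining the blocks}

For a random vector $Y$ in $[0,1]^I$ and a $\sigma$-field $\F$, let $\KL(Y\mid\F)\ge0$ be the relative entropy of the conditional law of $Y$ with respect to Lebesgue measure. It is an $\F$-measurable random variable. We need three standard facts.
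\begin{enumerate}
\item[(E1)] The chain rule: $\E\KL(Y,Y'\mid\F)=\E\KL(Y\mid\F)+\E\KL(Y'\mid\F,Y)$.
\item[(E2)] If $\psi$ is a bounded function that may depend on $\F$, then
\[
 \E(\psi(Y)\mid\F)\le\KL(Y\mid\F)+\log\int_{[0,1]^I}e^{\psi(y)}\,dy .
\]
\item[(E3)] Shearer's inequality: if, given $\F$, a random set $I'\subseteq I$ is independent of $Y$ and contains each index with probability at most $v$, where $v$ is $\F$-measurable, then
\[
 \E\bigl(\KL(Y_{I'}\mid\F,I')\mid\F\bigr)\le v\,\KL(Y\mid\F).
\]
\end{enumerate}
See \cite[Chapter~4]{BLM13} for the first two. The third follows by ordering $I$, expanding both sides with the chain rule, and noting that further conditioning increases the expected relative entropy. The idea of applying it after conditioning on a rare event appears in \cite{GLSS15}.

Let $\eps\in(0,1)$ and $n=o(d)$, and write $p=p(\eps,n,d)$. We show that $\limsup d^{-1}\log p\le\kappa-2/\eps$. Pass to a subsequence along which the upper limit is a limit. We may assume that $p\ge e^{-2d/\eps}$.

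\medskip\noindent\emph{Step 1: Conditioning.}
Let $\hat w_i$ be the distance of $X_i$ to the boundary, rounded up to a multiple of $1/d$, and let $W=3/\eps$. Since $\E e^{d\hat w_i}\le2e$, we have
\[
 \P(\hat w([n])>W)\le(2e)^ne^{-Wd}=o(p).
\]
There are at most $(eWd/n)^n=e^{o(d)}$ values of $\hat w$ with sum at most $W$. For one of them, say $w$, the event $\mathcal E=\{\disp(X_1,\dots,X_n)\le\eps,\ \hat w=w\}$ satisfies
\begin{equation}\label{eq:H}
 H:=-\log\P(\mathcal E)\le-\log p+o(d)=O(d).
\end{equation}

Fix $\theta\in(1,2)$ and $\delta>0$, and choose $\beta>0$ with $\theta e^\beta<2$. Put $M=1/(\eps\delta)$ and $\pi_i=Mw_i$. Apply Lemma~\ref{lem:blocks} with $\gamma=\beta/M$. The blocks are deterministic, and Lemmas~\ref{lem:thin} and~\ref{lem:fat} give
\begin{equation}\label{eq:mgf}
 \max_{S\subseteq D_l}\ \log\E\exp(\theta g_l\,f(S,[g_l]))=o(g_l)\qquad\text{for } 1\le l\le K.
\end{equation}

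From now on the matrix has the law $\P(\,\cdot\mid\mathcal E)$. Expectations under this law, including auxiliary randomness, are denoted by $\Et$. Let $Y_l=X_{D_l,[d]}$, $Y_{<l}=(Y_0,\dots,Y_{l-1})$ and $h_l=d^{-1}\,\Et\KL(Y_l\mid Y_{<l})$. The whole matrix has relative entropy $H$, so (E1) gives
\begin{equation}\label{eq:budget}
 h_0+\dots+h_K\le H/d .
\end{equation}

\medskip\noindent\emph{Step 2: A random box.}
Independently of the matrix, choose disjoint sets of columns $J_0,\dots,J_K$ of sizes $g_0,\dots,g_K$ uniformly at random. Let $B_0$ be a largest box in $[0,1]^{J_0}$ that contains no row of $D_0$. Given $B_{l-1}$, let $S_l$ be the set of rows of $D_l$ in $B_{l-1}$. Let $B_l$ be the product of $B_{l-1}$ and a box attaining $\cost(S_l,J_l)$, with ties broken by a fixed rule, and let $S_l^*$ be the set of rows of $D_l$ in $B_l$.

Put $z_l=1/\vol(B_l)$. All $z_l$ are bounded by the constant $(|D_0|+1)e^{MW}$, and
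\[
 z_l+\pi(S_l^*)\le z_l\,e^{\pi(S_l^*)}=z_{l-1}+z_{l-1}f(S_l,J_l).
\]
We claim that, almost surely,
\begin{equation}\label{eq:path}
 z_0+\sum_{l=1}^Kz_{l-1}f(S_l,J_l)\ \ge\ z_K+\sum_{l=1}^K\pi(S_l^*)\ \ge\ \frac1{\eps+2\delta}.
\end{equation}
The first inequality follows by summation. The second is clear if $\sum_l\pi(S_l^*)\ge1/\eps$. Otherwise the rows in $B_K$, including those from $D_*$, have total weight at most $2\delta$. Each row $i$ lies in a slab of depth $w_i$. Removing these slabs leaves an empty box, so $1/z_K-2\delta\le\eps$.

By (E2), (E3) and the definition of $\kappa$,
\begin{equation}\label{eq:z0}
 2\,\Et z_0\le h_0+\kappa+o(1).
\end{equation}
It remains to bound the other terms in \eqref{eq:path}. Fix $l\ge1$ with $D_l\neq\emptyset$.

\medskip\noindent\emph{Step 3: An independent set of rows.}
The $\sigma$-field $\F$ generated by $Y_{<l}$ and $J_0,\dots,J_{l-1}$ determines $B_{l-1}$. Using fresh randomness, let $S'$ contain each row of $D_l$ independently with probability $1/z_{l-1}$. Given $\F$, the set $S'\times J_l$ is independent of $Y_l$, and it contains each index with probability at most $g_l/(z_{l-1}(d-g_{<l}))$. We apply (E2) and \eqref{eq:mgf} given $\F,S',J_l$, and then (E3). This yields
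\[
 \theta g_l\,\Et(f(S',J_l)\mid\F)\le\frac{g_l}{z_{l-1}(d-g_{<l})}\,\KL(Y_l\mid Y_{<l})+o(g_l),
\]
and therefore
\begin{equation}\label{eq:ideal}
 \Et\,z_{l-1}f(S',J_l)\le h_l/\theta+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: Replacing $S'$ by $S_l$.}
Let $\G$ be generated by $Y_{<l}$, $J_l$ and $X_{D_l,J_l}$. Given $\G$, the sets $J_0,\dots,J_{l-1}$ are independent of the matrix, and their union $J_{<l}$ is uniformly distributed among the subsets of $[d]\setminus J_l$ of size $g_{<l}$. By (E3) and (E1),
\[
 \Et\KL(X_{D_l,J_{<l}}\mid\F,\G)\le\frac{g_{<l}}{d-g_l}\,d\,h_l=O(g_{<l}).
\]
Given $\F$ and $\G$, the variable
\[
 \xi:=z_{l-1}\bigl(f(S_l,J_l)-\Et(f(S',J_l)\mid\F,\G)\bigr)
\]
is a function of $X_{D_l,J_{<l}}$. If this submatrix were uniformly distributed, then $S_l$ would have the same law as $S'$. So the Lebesgue integral of $\xi$ vanishes. Changing the row $i$ of the submatrix affects only whether $i\in S_l$, and hence changes $\xi$ by $O(w_i)$.

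Put $\bar w=\max_{i\in D_l}w_i$, so that $\sum_{i\in D_l}w_i^2\le W\bar w$. The bounded differences estimate \cite[Section~6.1]{BLM13} gives $\log\int e^{t\xi}=O(t^2\bar w)$ for all $t>0$. From (E2) with $t=\sqrt{g_{<l}/\bar w}$ and property (ii) we obtain
\[
 \Et\,\xi\le O(g_{<l}/t+t\bar w)=O\bigl(\sqrt{g_{<l}\,\bar w}\bigr)=o(1).
\]
Thus \eqref{eq:ideal} also holds with $S_l$ in place of $S'$.

Taking expectations in \eqref{eq:path} and using \eqref{eq:H}, \eqref{eq:budget} and \eqref{eq:z0}, we arrive at
\[
 \frac1{\eps+2\delta}\le\frac\kappa2-\frac1\theta\,\lim\frac{\log p}{d}.
\]
The upper bound of Theorem~\ref{thm:main} follows as $\theta\to2$ and $\delta\to0$.

\medskip
We deduce the estimate of Corollary~\ref{cor:main} with the subdivision argument of \cite{AHR17,HKKR20}. Let $\eps_0=\eta/6$. The upper bound holds for every sequence $n=o(d)$, and $\kappa<3$. So there is $\alpha>0$ such that $p(\eps_0,m,d)\le e^{-(2/\eps_0-3)d}$ whenever $d\ge1/\alpha$ and $m\le\alpha d$.

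Cut the cube into $\lfloor\eps_0/\eps\rfloor$ congruent boxes. All but at most $n/(\alpha d)\le c/(\alpha\eps)$ of them receive at most $\alpha d$ points. If the dispersion is at most $\eps$, then each part, rescaled to the unit cube, has dispersion at most $\eps_0$. Given the numbers of points in the parts, these events are independent. Hence
\[
 -\frac1d\log p(\eps,n,d)\ge\Bigl(\frac2{\eps_0}-3\Bigr)\Bigl(\frac{\eps_0}\eps-1-\frac{c}{\alpha\eps}\Bigr)\ge\frac{2-\eta}{\eps}
\]
if $c$ is small enough.

\subsection{The lower bound}

Like the constructions in \cite{So18,UV18}, ours keeps points away from the boundary. To do so at a bounded cost per column, we use the identity of Daniels \cite{Da45}. It states that independent uniform $U_1,\dots,U_m\in[0,1]$ satisfy
\begin{equation}\label{eq:daniels}
 \P\bigl(s\cdot|\{i\mid U_i\le t\}|\le tm\text{ for all }t\in[0,1]\bigr)=1-s
 \qquad\text{for } s\in[0,1].
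\end{equation}
The following lemma provides one layer.

\begin{lem}\label{lem:layer}
Let $\delta\in(0,1)$ and let $d$ be large in terms of $\delta$. Let $s\in[0,1/4]$, $1\le r\le d$ and $m\ge r\log^2d$. With probability at least $\frac12(1-2s)^d$, the points $X_1,\dots,X_m$ have both of the following properties.
\begin{enumerate}
\item[(a)] For every column $j$ and every interval $I\subseteq[0,1]$ we have
\[
 s\cdot|\{i\mid X_{ij}\notin I\}|\le(1-\vol(I))\,m.
\]
\item[(b)] Every box $B$ with at most $r$ sides different from $[0,1]$ contains at least $(\vol(B)-\delta)m$ of the points.
\end{enumerate}
\end{lem}

\begin{proof}
A column satisfies the event in \eqref{eq:daniels} and its mirror image with probability at least $1-2s\ge1/2$. Condition on this happening in every column. Then (a) holds, the columns are still independent, and any $r$ of them have joint density at most $2^r$.

Let $q=\lceil4r/\delta\rceil$. Rounding the endpoints of a box as in (b) inwards to multiples of $1/q$ loses volume at most $\delta/2$. It produces one of at most $(d(q+1)^2)^r$ open boxes. By Hoeffding's inequality and the density bound, (b) fails with conditional probability at most
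\[
 \bigl(2d(q+1)^2\bigr)^r\,e^{-\delta^2m/2}\le\tfrac12 .\qedhere
\]
\end{proof}

Fix $m_0\in\N$, $\delta\in(0,\eps/2)$ and an integer $K\ge8/\eps$. Take disjoint sets of rows $D_0,\dots,D_K$ of sizes $m_0$ and
\[
 m_l=(m_0+\dots+m_{l-1})\lceil\log^2d\rceil,\qquad 1\le l\le K.
\]
By \eqref{eq:range} there are enough rows if $d$ is large. For $z\in[1,1/\eps]$ put
\[
 s=\frac{1/\eps-z}{K(1-\delta/\eps)}\le\frac14 .
\]
Assume that $\disp(X_{D_0,[d]})\le1/z$ and that each $D_l$ with $l\ge1$ satisfies (a) and (b) with $r=m_0+\dots+m_{l-1}$. We claim that the dispersion is then at most $\eps$.

Suppose that $B=\prod_jI_j$ is empty and has volume larger than $\eps$. For each row $i$ select a column $j$ with $X_{ij}\notin I_j$. Let $B_l\supseteq B$ keep the sides selected for $D_0\cup\dots\cup D_l$ and have all other sides equal to $[0,1]$. The volumes $v_l$ of these boxes exceed $\eps$, and $v_0\le1/z$.

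By (b), at least $(v_{l-1}-\delta)m_l$ rows of $D_l$ lie in $B_{l-1}$. Each of them is excluded by a side that is new in $B_l$. By (a), the new sides satisfy $\sum_j(1-\vol(I_j))\ge s(v_{l-1}-\delta)$. Consequently,
\begin{equation}\label{eq:increment}
 \frac1{v_l}\ge\frac{1+s(v_{l-1}-\delta)}{v_{l-1}}\ge\frac1{v_{l-1}}+s\Bigl(1-\frac\delta\eps\Bigr).
\end{equation}
Summation gives $1/v_K\ge1/\eps$, a contradiction. Since the layers are independent, we have proved that
\begin{equation}\label{eq:lower}
 p(\eps,n,d)\ge\P\bigl(\disp(X_{D_0,[d]})\le1/z\bigr)\cdot2^{-K}(1-2s)^{Kd}.
\end{equation}
As $K\to\infty$ and $\delta\to0$, the quantity $K\log(1-2s)$ tends to $-2(1/\eps-z)$, uniformly in $z$. The choice $z=1$ thus gives $\liminf d^{-1}\log p\ge2-2/\eps$ for every $\eps\in(0,1)$. With $n=\lfloor\sqrt d\rfloor$, this also shows that the constant $2$ in Corollary~\ref{cor:main} is optimal.

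Finally, let $\eps\le1/4$. By \eqref{eq:quarter}, the variable $Z=1/\disp(X_{D_0,[d]})$ lies in $[1,4]$ for large $d$. Hence
\[
 \E e^{2dZ}\le\sum_{z\in\{1,\,1+1/d,\,\dots,\,4\}}e^{2dz+2}\,\P(Z\ge z),
\]
and some $z=z(d)\in[1,4]$ satisfies $\P(Z\ge z)\ge e^{(\kappa_{m_0}-2z-o(1))d}$. With this choice, \eqref{eq:lower} gives $\liminf d^{-1}\log p\ge\kappa_{m_0}-2/\eps$. Taking the supremum over $m_0$ completes the proof of Theorem~\ref{thm:main}.

\section{Notes and remarks}\label{sec:notes}

The $k$-dispersion $\disp_k$, introduced in \cite{HPUV19}, is the supremum of the volumes of boxes that contain at most $k$ of the points. If $k$ tends to infinity, however slowly, boundedly many points have no influence and the rate becomes explicit.

\begin{thm}\label{thm:k}
Let $k=k(d)\to\infty$, $n/d\to0$ and $\log(n/k)/\log\log d\to\infty$. Then, for every fixed $\eps\in(0,1)$,
\[
 \lim_{d\to\infty}\frac1d\log\P\bigl(\disp_k(X_1,\dots,X_n)\le\eps\bigr)=2-\frac2\eps .
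\]
\end{thm}

\begin{proof}
In the proof of the upper bound, replace $\disp$ by $\disp_k$ in the event $\mathcal E$ and let $B_0$ be the whole cube. The final box of Step~2 contains at most $|D_0|\le k$ points, so \eqref{eq:path} remains valid. As $z_0=1$, inequality \eqref{eq:z0} holds with $2$ in place of $\kappa$.

In the proof of the lower bound, take $m_0=k$ and $z=1$, and apply Lemma~\ref{lem:layer} with $\delta/2$. Given a box $B$ with at most $k$ points, select columns only for the rows outside $B$. Since $k\le\delta m_l/2$ for $l\ge1$, the new sides of $B_l$ still exclude at least $(v_{l-1}-\delta)m_l$ rows of $D_l$. Thus \eqref{eq:increment} and \eqref{eq:lower} are unchanged.
\end{proof}

Our layers need more than polylogarithmically many points. The next result shows that the second condition in \eqref{eq:range} is necessary if the formula of Theorem~\ref{thm:main} is to hold for all $\eps\le1/4$. Recall that good configurations do exist with $\log^2d$ points.

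\begin{thm}\label{thm:polylog}
Fix $a\in\N$ and $0<\eps<4^{-14a-2}$. If $n\le(\log d)^a$, then $d^{-1}\log p(\eps,n,d)\to-\infty$.
\end{thm}

\begin{proof}
Let $R=\lfloor(\log d)^{1/6}\rfloor$, so that $R\ge4$ and $n\le R^{7a}$ for large $d$. The distances $u_i$ of the points to the boundary satisfy $u([n])\le R$, except with probability at most $2^ne^{-Rd}$. Assume this inequality. Let $\sigma(A)$ be the least total depth of a family of slabs, each of depth at most $1/4$, that covers the rows in $A$. For $3\le l<7a$ put
\[
 D_l=\{i\mid R^{-l-1}<u_i\le R^{-l}\},\qquad t=R^{2-l}.
\]
Then $|D_l|\le R^{l+2}$. On the subsets of $D_l$, the function $\sigma$ is increasing and subadditive with $\sigma(\{i\})=u_i$.

Suppose that $\sigma(D_l)>2$. With the points fixed, let $A$ contain each row of $D_l$ independently with probability $t$. A random partition of $D_l$ into $1/t$ parts shows that $\sigma(A)$ has mean at least $2t$. By the Efron--Stein inequality, its variance is at most $t\sum_{i\in D_l}u_i^2\le t^2/R$. The mean of $|A|$ is at most $R^4$. By the inequalities of Chebyshev and Markov, $A$ belongs to
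\[
 \mathcal A=\{A'\subseteq D_l\mid\sigma(A')\le t\ \text{ or }\ |A'|>R^5\}
\]
with probability at most $2/R$. On the other hand, $\{i\in D_l\mid X_{ij}\le t\}\in\mathcal A$ for every column $j$. For any fixed pair $(D_l,\mathcal A)$ with the first property, the second has probability at most $(2/R)^d$. There are at most $2^n\,2^{(n+1)^{R^5}}=e^{o(d)}$ possible pairs.

Hence $\sigma(D_l)\le2$ for all $l$, outside an event whose probability decays faster than exponentially. The rows with $u_i\le R^{-7a}$ have total distance at most one. So all rows with $u_i\le R^{-3}$ are covered by at most $n$ slabs of total depth at most $14a+1$, each of depth at most $1/4$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the remaining box has volume at least $4^{-14a-1}$. At most $R^4$ rows are left, and $d-n>2^{R^4}$. By \eqref{eq:quarter}, the unused columns exclude them at the expense of a factor $1/4$. The dispersion is therefore larger than $\eps$.
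\end{proof}

We leave open whether $\kappa=2$. By \eqref{eq:kappa} this is a question about a fixed number of points. A positive answer would turn Theorem~\ref{thm:main} into the formula of Theorem~\ref{thm:k} for all $\eps\in(0,1)$.

\begin{thebibliography}{HKKR20}\small

\bibitem[AHR17]{AHR17} C.~Aistleitner, A.~Hinrichs, D.~Rudolf, On the size of the largest empty box amidst a point set, \emph{Discrete Appl. Math.} 230 (2017), 146--150.

\bibitem[AL24]{AL24} A.~Arman, A.~E.~Litvak, Minimal dispersion on the cube and the torus, arXiv:2406.02757 (2024).

\bibitem[BLM13]{BLM13} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem[Da45]{Da45} H.~E.~Daniels, The statistical theory of the strength of bundles of threads~I, \emph{Proc. Roy. Soc. London A} 183 (1945), 405--435.

\bibitem[Do14]{Do14} B.~Doerr, A lower bound for the discrepancy of a random point set, \emph{J. Complexity} 30 (2014), 16--20.

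\bibitem[GLSS15]{GLSS15} D.~Gavinsky, S.~Lovett, M.~Saks, S.~Srinivasan, A tail bound for read-$k$ families of functions, \emph{Random Structures Algorithms} 47 (2015), 99--108.

\bibitem[HKKR20]{HKKR20} A.~Hinrichs, D.~Krieg, R.~J.~Kunsch, D.~Rudolf, Expected dispersion of uniformly distributed points, \emph{J. Complexity} 61 (2020), 101483.

\bibitem[HPUV19]{HPUV19} A.~Hinrichs, J.~Prochno, M.~Ullrich, J.~Vyb\'iral, The minimal $k$-dispersion of point sets in high dimensions, \emph{J. Complexity} 51 (2019), 68--78.

\bibitem[Ka96a]{Ka96a} J.~Kahn, Asymptotically good list-colorings, \emph{J. Combin. Theory Ser. A} 73 (1996), 1--59.

\bibitem[Ka96b]{Ka96b} J.~Kahn, A linear programming perspective on the Frankl--R\"odl--Pippenger theorem, \emph{Random Structures Algorithms} 8 (1996), 149--157.

\bibitem[LL22]{LL22} A.~E.~Litvak, G.~V.~Livshyts, New bounds on the minimal dispersion, \emph{J. Complexity} 72 (2022), 101648.

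\bibitem[PS89]{PS89} N.~Pippenger, J.~Spencer, Asymptotic behavior of the chromatic index for hypergraphs, \emph{J. Combin. Theory Ser. A} 51 (1989), 24--42.

\bibitem[So18]{So18} J.~Sosnovec, A note on minimal dispersion of point sets in the unit cube, \emph{European J. Combin.} 69 (2018), 255--259.

\bibitem[Ta67]{Ta67} L.~Tak\'acs, \emph{Combinatorial Methods in the Theory of Stochastic Processes}, Wiley, 1967.

\bibitem[UV18]{UV18} M.~Ullrich, J.~Vyb\'iral, An upper bound on the minimal dispersion, \emph{J. Complexity} 45 (2018), 120--126.

\bibitem[We26]{We26} N.~Wengiel, A phase diagram for inverse dispersion, arXiv:2612.14836 (2026).

\end{thebibliography}

\end{document}
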